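# Probability Flows of the Multi-Dimensional Telegrapher's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models built on the telegrapher's equation apply it one coordinate at a time, since in dimension $d\ge 2$ it can turn a probability density into a signed function. We determine how widely the initial distribution must be spread to prevent this. For damping $a$ and speed $c$, the smallest ball carrying a probability measure whose evolution stays nonnegative has radius $\frac{\pi c}{4a}(d-1)$, up to an error of at most $\frac{\pi c}{2a}$. An isotropic Gaussian stays nonnegative exactly when its standard deviation reaches a critical value $\frac ca(\sqrt d+O(1))$. Our basic tool is a maximum principle: a radial solution with nonnegative datum that stays nonnegative at the origin does so everywhere, and its velocity field is then automatically bounded by $c$. Hence, after one blur that does not depend on the data, the $d$-dimensional equation yields a generative flow for every target, with Wasserstein Lipschitz constant $c$.

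## 1 Introduction

Duong, Chemseddine, Friz and Steidl [5] proposed to replace the heat equation in generative modeling by the *telegrapher's equation*

$$
\partial_{tt}u+2a\,\partial_t u=c^2\Delta u,\qquad u(0,\cdot)=\mu,\qquad \partial_t u(0,\cdot)=0, \tag{1.1}
$$

with damping $a>0$ and speed $c>0$. On the line, (1.1) describes the law of Kac's random walk [12]. It therefore produces a probability flow whose velocity is bounded by $c$.

For $d\ge2$, a solution of (1.1) need not remain a probability measure. The authors of [5] thus set the equation aside and run $d$ independent Kac processes. The resulting model depends on the choice of coordinates, and its speed bound is $\sqrt d\,c$.

However, a generative model does not need positivity for all initial data. The equation commutes with convolutions, so it suffices to find *one* probability measure $\rho$ with nonnegative evolution and to blur the target with it. This leads to our question:

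> *Do such measures exist in every dimension, and how concentrated can they be?*

**Contributions.**

1. For radial data, we show that positivity at the single point $x=0$, positivity everywhere, and the speed limit $\|v\|\le c$ are equivalent (Theorem 4.1).
2. Our main result determines the least radius $R_d$ of a ball supporting a probability measure with nonnegative evolution (Theorem 5.1):
$$
\Big|R_d-\frac{\pi c}{4a}(d-1)\Big|\le\frac{\pi c}{2a}.
$$
The lower bound requires no symmetry, and the upper bound comes from an explicit measure.
3. We locate the critical standard deviation of a Gaussian between $\frac ca(\sqrt d-\sqrt3)$ and $\frac ca\sqrt{d-1}$ (Theorem 6.1). No other shape improves on it by more than an asymptotic factor of two (Proposition 6.2).
4. We obtain rotation-equivariant generative flows which solve (1.1) on all of $\mathbb R^d$ and have velocity at most $c$ (Theorem 7.1).

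**Outline of the paper.** Section 2 collects basic facts, and Section 3 reviews earlier work. Section 4 reduces positivity to a problem in one variable. We treat compactly supported data in Section 5 and Gaussians in Section 6. Section 7 returns to generative modeling. One computation is deferred to the appendix.

## 2 Preliminaries: Solutions Starting in Measures

Let $d\ge2$ and $\omega^2:=a^2-c^2\|\xi\|^2$. Let $G_t$ be the distribution with Fourier transform $\sinh(t\omega)/\omega$. It is radial and, by finite speed of propagation, supported in $\{\|x\|\le ct\}$. For a probability measure $\mu$, the function or distribution $h(t,\cdot):=G_t*\mu$ solves
$$\partial_{tt}h=c^2\Delta h+a^2h,\qquad h(0,\cdot)=0,\qquad \partial_th(0,\cdot)=\mu.$$
The solution of (1.1) and its *flux* are

$$
u=e^{-at}(\partial_th+ah),\qquad J:=-c^2e^{-at}\nabla h. \tag{2.1}
$$

They satisfy

$$
\partial_tu+\nabla\cdot J=0,\qquad \partial_tJ+2aJ=-c^2\nabla u,\qquad J(0,\cdot)=0. \tag{2.2}
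$$

If $\mu$ has a smooth density, then $h,u,J$ are smooth in $(t,x)$. We have $u(t,\cdot)=k_t*\mu$, where $k_t$ is the compactly supported distribution with

$$
\hat k_t(\xi)=e^{-at}\Big(\cosh(t\omega)+a\,\frac{\sinh(t\omega)}{\omega}\Big).
$$

We call $\mu$ **admissible** if $k_t*\mu\ge0$ for all $t\ge0$.

**Lemma 2.1.**

i) *If $\mu$ is admissible, then $k_t*\mu$ is a narrowly continuous curve of probability measures.*

ii) *Admissibility is preserved by convolution with probability measures, by narrow limits, and by passing to marginals.*

iii) *The law of $X$ is admissible for $(a,c)$ if and only if the law of $\frac acX$ is admissible for $(1,1)$.*

*Proof.* For $\phi\in C_c^\infty$ we have $\langle k_t*\mu,\phi\rangle=\int k_t*\phi\,d\mu$. This gives closedness under narrow limits. For cutoffs $\phi(\cdot/n)\uparrow1$, the functions $k_t*\phi(\cdot/n)$ converge boundedly to $\hat k_t(0)=1$, so the mass is one. Continuity follows from Lévy's theorem. The claim on convolutions is clear. Restricting $\hat k_t$ to a subspace gives the multiplier of the lower-dimensional equation, which settles marginals. Finally, $\hat k_t^{a,c}(\xi)=\hat k_{at}^{1,1}(c\xi/a)$. ∎

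A smooth function $F$ on $(0,\infty)$ is *completely monotone* (CM) if $(-1)^jF^{(j)}\ge0$ for all $j\ge0$. By Bernstein's theorem, these are exactly the Laplace transforms of positive measures on $[0,\infty)$. The class is closed under products and pointwise limits, and it contains $\zeta^{-s}$, $e^{-s\zeta}$ and $e^{s/\zeta}$ for $s\ge0$. A positive function $F$ is CM if $-F'$ or $-(\log F)'$ is CM. See [19].

We also use two facts from [1, Theorem 8.3.1, Proposition 8.1.8]. Let a narrowly continuous curve $\mu_t$ in the Wasserstein space $\mathcal P_2(\mathbb R^d)$ solve $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$ with $\|v\|\le c$. Then $W_2(\mu_s,\mu_t)\le c|t-s|$. If $v$ is also smooth, then $\mu_t=\varphi(t,\cdot)_\sharp\mu_0$ for the flow $\varphi$ of $v$.

*Notational conventions.* A subscript $t$ denotes a time slice, never a derivative. We regard $\cos\sqrt\lambda$ as an entire function of $\lambda$. The letter $C$ denotes positive constants.

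## 3 Motivation

**1. Mass is conserved.** In [5, Remark 5.2], the failure of (1.1) is attributed to a lack of mass conservation. But the mass $m(t)$ solves $m''+2am'=0$ with $m'(0)=0$, so it is constant. A mass proportional to $1-e^{-2at}$ belongs to the Green's function studied in [20, 7], whose initial data are $(0,\delta_0)$. The actual obstruction is the sign.

**2. Positivity can fail.** Negative values are a known defect of hyperbolic heat conduction [2, 13]. Henderson and Souganidis [10] prove the loss of positivity for the reactive telegraph equation in dimensions $d\ge2$. The mechanism is focusing. For example, in $\mathbb R^3$ the undamped wave starting in $e^{-\|x\|^2/2\sigma^2}$ takes the value $(1-c^2t^2/\sigma^2)e^{-c^2t^2/2\sigma^2}$ at the origin. Such examples do not show when the damping prevails.

**3. Hyperbolic maximum principles.** The classical principles [18, Chapter 4], see also [3], either concern one space dimension or impose conditions such as subharmonicity of the datum, which no probability density on $\mathbb R^d$ satisfies. The closest positivity result known to us is [11, Proposition 3.2]. It treats radial damped waves outside a planar disc with initial data $(0,g)$, where nothing can focus at the origin. We know of no earlier threshold for (1.1).

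**4. Finite-speed generative models.** The successors [9, 4] of [5] also work componentwise. Han, Meng, Manning and Ermon [9] ask for a genuinely $d$-dimensional process whose law solves a hyperbolic equation. We show that (1.1) itself provides one if an initial blur is allowed, and we determine the necessary size of this blur.

## 4 Radial Solutions and Their Values at the Origin

### 4.1 A Maximum Principle

In 1D, positivity holds because right- and left-moving particles exchange mass at a nonnegative rate, see [5, Remark 4.3]. For radial solutions in $\mathbb R^d$, one of the two rates becomes negative inside the radius

$$
r_*:=\frac{(d-1)c}{2a}.
$$

Precisely in this region, both rates are nonnegative if the radius is used as the evolution variable. Exchanging $t$ and $r$ is classical for undamped waves [21]. Here the two directions of evolution fit together at $r=r_*$.

**Theorem 4.1.** *Let $\mu$ have a smooth radial density. Then the following are equivalent:*

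i) *$u(t,0)\ge0$ for all $t\ge0$.*

ii) *$\mu$ is admissible.*

iii) *$\|J(t,x)\|\le c\,u(t,x)$ for all $t\ge0$ and $x\in\mathbb R^d$.*

*Proof.* Only i) ⇒ iii) needs a proof. After rescaling space, let $c=1$. Write $J=j(t,r)\,x/r$ with $r=\|x\|$. By (2.1), $j$ vanishes for $t=0$ and for $r=0$. With $b(r):=\frac{d-1}{2r}$, system (2.2) becomes

$$
\partial_tu+\partial_rj=-2bj,\qquad \partial_tj+\partial_ru=-2aj.
$$

Fix $\varepsilon>0$ and put $p:=u+j+\varepsilon$ and $q:=u-j+\varepsilon$. Then

$$
(\partial_t+\partial_r)p=(a+b)(q-p),\qquad(\partial_t-\partial_r)q=(a-b)(p-q). \tag{4.1}
$$

Moreover, $p,q\ge\varepsilon$ on $\{t=0\}\cup\{r=0\}$. Fix $T>r_*$ and call a point *bad* if $\min(p,q)\le0$ there.

First, consider the compact set $D_1:=\{t\ge0,\ 0\le r\le r_*,\ t+r\le T\}$, where $b\ge a$. Suppose it contains a bad point, and choose one, $(t_0,r_0)$, with minimal $r_0$. Then $t_0,r_0>0$. For small $s<0$, the points $(t_0\pm s,r_0+s)$ lie in $D_1$ and are not bad. Hence (4.1) gives

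$$
\frac d{ds}p(t_0+s,r_0+s)=(a+b)(q-p)\ge-Cp,\qquad
\frac d{ds}q(t_0-s,r_0+s)=(b-a)(p-q)\ge-Cq.
$$

By Gronwall's lemma, $p$ and $q$ are positive at $(t_0,r_0)$, a contradiction.

Next, consider $D_2:=\{t\ge0,\ r\ge r_*,\ t+r\le T\}$, where $b\le a$. Suppose it contains a bad point, and choose one with minimal $t_0$. Then $t_0>0$, and $r_0>r_*$ by the first step. For small $s<0$, the points $(t_0+s,r_0\pm s)$ lie in $D_2$ and are not bad. The inequality for $p$ holds as before, and

$$
\frac d{ds}q(t_0+s,r_0-s)=(a-b)(p-q)\ge-Cq.
$$

This is again a contradiction. Letting $T\to\infty$ and $\varepsilon\to0$ yields $|j|\le u$. ∎

**Corollary 4.2.** *If $\mu$ is radial and admissible, then $J=vu$ on $(0,\infty)\times\mathbb R^d$ for a Borel field $v$ with $\|v\|\le c$.*

*Proof.* Apply Theorem 4.1 to radial mollifications of $\mu$ and pass to the limit. This gives $cu\pm e\cdot J\ge0$ in the sense of distributions for every unit vector $e$. So $J$ is a vector measure, absolutely continuous with respect to $u$, whose density has norm at most $c$. ∎

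### 4.2 Relation to Completely Monotone Functions

In this subsection, $c=1$. For $n\in\mathbb R$ and $\zeta>0$, define

$$
\mathcal L_n(\zeta):=\zeta^n\,e^{a^2/4\zeta}\int e^{-\zeta\|x\|^2}d\mu(x).
$$

The next lemma is the Gaussian insertion formula of [8], see also [5, Lemma 5.3], applied to $\Delta+a^2$.

**Lemma 4.3.** *Let $\mu$ have a smooth density $f$ with $\hat f\in L_1$. Then $|\partial_th(t,0)|\le Ce^{at}$, and with $\gamma_d:=\frac12\pi^{-(d-1)/2}$,*

$$
\int_0^\infty e^{-\zeta t^2}\partial_th(t,0)\,dt=\gamma_d\,\mathcal L_{\frac{d-1}2}(\zeta),\qquad
\int_0^\infty e^{-\zeta\tau}h(\sqrt\tau,0)\,d\tau=\gamma_d\,\mathcal L_{\frac{d-3}2}(\zeta). \tag{4.2}
$$

*Proof.* We have $\partial_th(t,0)=(2\pi)^{-d}\int\cosh(t\omega)\hat f\,d\xi$ and $|\cosh(t\omega)|\le e^{at}$. The first identity follows from Fubini's theorem and

$$
\int_0^\infty e^{-\zeta t^2}\cosh(t\omega)\,dt=\frac12\sqrt{\frac\pi\zeta}\,e^{\omega^2/4\zeta},\qquad
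\frac1{(2\pi)^d}\int e^{-\|\xi\|^2/4\zeta}\hat f\,d\xi=\Big(\frac\zeta\pi\Big)^{d/2}\int e^{-\zeta\|x\|^2}f\,dx.
$$

The second follows by substituting $\tau=t^2$ and integrating by parts. ∎

By (2.1), we have $\partial_t(e^{at}h)=e^{2at}u$. Since $h(0,0)=0$, on every interval $[0,T]$ it holds that

$$
\partial_th(\cdot,0)\ge0\quad\Longrightarrow\quad u(\cdot,0)\ge0\quad\Longrightarrow\quad h(\cdot,0)\ge0. \tag{4.3}
$$

Admissibility thus lies between two conditions whose exponents differ by one.

**Proposition 4.4.**

i) *If $\mu$ is admissible, then $\mathcal L_{(d-3)/2}$ is CM.*

ii) *If $\mu$ is radial with moments of all orders and $\mathcal L_{(d-1)/2}$ is CM, then $\mu$ is admissible.*

*Proof.* i) For mollifications of $\mu$ this follows from (4.2) and (4.3). The property passes to the limit.

ii) Take independent random variables $X\sim\mu$, $U$ uniform on the unit sphere, and $V$ with density in $C_c^\infty((0,1))$. Then
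$$X_\varepsilon:=(\|X\|^2+\varepsilon V)^{1/2}\,U$$
has a radial Schwartz density vanishing near $0$. Replacing $X$ by $X_\varepsilon$ multiplies $\mathcal L_{(d-1)/2}$ by $\mathbb E\,e^{-\varepsilon\zeta V}$, so this function remains CM. By (4.2), Bernstein's theorem and uniqueness of the Laplace transform, $\partial_th(\cdot,0)\ge0$ for the law of $X_\varepsilon$. By (4.3) and Theorem 4.1, this law is admissible. It converges narrowly to $\mu$ as $\varepsilon\to0$. ∎

## 5 The Smallest Admissible Ball

Let $R_d$ be the infimum of the radii of balls containing the support of an admissible measure on $\mathbb R^d$.

**Theorem 5.1.** *For all $d\ge2$ and $a,c>0$,*

$$
\frac{\pi c}{2a}\Big(\Big\lfloor\frac d2\Big\rfloor-1\Big)\ \le\ R_d\ \le\ \frac{\pi c}{2a}\Big\lceil\frac d2\Big\rceil .
$$

*The closed ball of radius $\frac{\pi c}{2a}\lceil d/2\rceil$ supports a radial admissible measure $\rho^{(d)}$.*

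We prove the two bounds in the next two subsections.

### 5.1 Concentrated Data Become Negative

From the solution at the origin, we build a nonnegative function whose Fourier transform has a zero of high order. Such a function cannot have short support. This last fact is a continuous form of Obrechkoff's inequality for polynomials with positive coefficients, see [6]. We prove it directly.

**Proposition 5.2.** *Let $a=c=1$, $d\ge4$ and $N:=\lfloor d/2\rfloor-1$. Let $\mu$ have a smooth density with compact support in $\{\|x\|<R\}$, where $R\le N\pi/2$. Then $u(t,0)<0$ for some $t\le R$.*

*Proof.* Assume the contrary. Define

$$
g(\tau):=h(\sqrt\tau,0)\quad\text{for even }d,\qquad g(\tau):=\int_0^\tau\frac{h(\sqrt z,0)}{\sqrt{\tau-z}}\,dz\quad\text{for odd }d.
$$

Then $g$ is continuous with $|g(\tau)|\le Ce^{2\sqrt\tau}$, and $g\ge0$ on $[0,R^2]$ by (4.3). By (4.2), its Laplace transform is in both cases a positive multiple of $\mathcal L_{N-1/2}$. For $\kappa\in\mathbb R$ and $y\ge0$, put

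$$
\Gamma(\kappa,y):=\int_0^y\frac{\cos(\kappa\sqrt{y-\tau})}{\sqrt{y-\tau}}\,g(\tau)\,d\tau=\int_{-\sqrt y}^{\sqrt y}e^{i\kappa s}g(y-s^2)\,ds.
$$

The Laplace transform of $\cos(\kappa\sqrt\tau)/\sqrt\tau$ is $\sqrt{\pi/\zeta}\,e^{-\kappa^2/4\zeta}$. Therefore, with $X\sim\mu$,

$$
\int_0^\infty e^{-\zeta y}\,\Gamma(\kappa,y)\,dy=C\,\zeta^{N-1}e^{(1-\kappa^2)/4\zeta}\;\mathbb E\,e^{-\zeta\|X\|^2}. \tag{5.1}
$$

Differentiate $l\le N-1$ times in $\kappa$ and set $\kappa=1$. The right-hand side becomes a *polynomial* in $\zeta$ times $\mathbb E\,e^{-\zeta\|X\|^2}$. By uniqueness of the Laplace transform of distributions, $\partial_\kappa^l\Gamma(1,\cdot)$ is a linear combination of derivatives of the law of $\|X\|^2$. This law has compact support in $[0,R^2)$, so

$$
\partial_\kappa^l\Gamma(1,y)=0\qquad\text{for }y\ge R^2,\quad 0\le l\le N-1. \tag{5.2}
$$

Taking $y=R^2$ shows that $\int_{-R}^RQ(s)e^{is}g(R^2-s^2)\,ds=0$ for all polynomials $Q$ of degree at most $N-1$. Since $g$ is real, it follows that

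$$
\int_{-R}^R\psi(s)\,g(R^2-s^2)\,ds=0,\qquad\text{where}\quad \psi(s):=\sin\Big(s+\frac{N\pi}2\Big)\prod_{k=1}^{N-1}\Big(k\pi-s-\frac{N\pi}2\Big).
$$

Inside $(-N\pi/2,N\pi/2)$, the sine and the product change sign at the same points. So $\psi>0$ there, apart from finitely many zeros. Hence $g=0$ on $[0,R^2]$, and $\Gamma(1,y)=0$ for $y\le R^2$. Together with (5.2) this gives $\Gamma(1,\cdot)\equiv0$, which contradicts (5.1). ∎

The lower bound in Theorem 5.1 is trivial for $d\le3$. For $d\ge4$, an admissible measure in a smaller ball could be translated, rescaled and mollified by Lemma 2.1, contradicting Proposition 5.2.

### 5.2 An Admissible Measure of Almost Minimal Radius

Let $c=1$ and $d=2N$. We will construct a measure of radius $N$ that is admissible for $a=\pi/2$. The model for the nonnegative function in the previous proof is the binomial law, whose Fourier transform is an $N$-th power of a cosine. This suggests a candidate for the Laplace transform of $\|X\|^2$. The difficulty is to show that it comes from a *positive* measure, and for this we let the damping $a$ vary.

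For integers $N\ge0$, $\zeta>0$ and $a\in\mathbb R$, define

$$
F_N(\zeta,a):=\frac{\zeta^{-3/2}}{4\,N!}\int_{-\infty}^{a^2}\big(\cos\sqrt\lambda-\cos a\big)^Ne^{\lambda/4\zeta}\,d\lambda .
$$

Write $F_N=W_N\Psi_N$ with $W_N:=\zeta^{N-1/2}e^{a^2/4\zeta+N^2\zeta}$. The substitution $\lambda=a^2-4\zeta z$ gives

$$
\Psi_N(\zeta,a)=\frac{e^{-N^2\zeta}}{N!}\int_0^\infty\Big(\frac{\cos\sqrt{a^2-4\zeta z}-\cos a}{\zeta}\Big)^Ne^{-z}\,dz. \tag{5.3}
$$

In particular, $\Psi_0=1$. By the mean value theorem, the quotient in (5.3) is at most $4z\,e^{|a|+2\sqrt{\zeta z}}$ in modulus. So $\Psi_N$ is bounded on bounded sets.

**Lemma 5.3.** *Let $N\ge1$ and $P_N:=(2N-1)\cos a-\sin a\;\partial_a$. Then*

$$
\partial_aF_N=\sin a\;F_{N-1},\qquad(\partial_\zeta-N^2)F_N=P_NF_{N-1}. \tag{5.4}
$$

The proof is an integration by parts and is given in Appendix A.

The next lemma is the key step. Its recursion was suggested by the Matsumoto–Yor formulas for exponential functionals of Brownian motion [16] and by Micchelli's recurrences for simplex splines [17]. The proof uses neither.

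**Lemma 5.4.** *For every $N\ge0$, there is a finite positive measure $m_N$ on $[0,N^2]\times[0,1]^N$ such that*

$$
\Psi_N(\zeta,a)=\int e^{-\zeta y}\prod_{j=1}^N\cos(\beta_ja)\,dm_N(y,\beta)\qquad\text{for all }\zeta>0,\ a\in\mathbb R. \tag{5.5}
$$

*Proof.* Let $N\ge1$ and $Z:=\zeta\partial_\zeta+\frac a2\partial_a$. This operator annihilates $a^2/\zeta$, so $ZW_N=(N-\frac12+N^2\zeta)W_N$. By (5.4) and $\partial_aW_{N-1}=\frac a{2\zeta}W_{N-1}$,

$$
(Z-N^2\zeta)F_N=\zeta P_NF_{N-1}+\frac{a\sin a}2F_{N-1}=\zeta\,W_{N-1}\,P_N\Psi_{N-1}.
$$

Dividing by $W_N$, we obtain

$$
\big(Z+N-\tfrac12\big)\Psi_N=e^{-(2N-1)\zeta}P_N\Psi_{N-1}.
$$

The derivative of $s\mapsto s^{2N-1}\Psi_N(s^2\zeta,sa)$ equals $2s^{2N-2}$ times the left-hand side evaluated at $(s^2\zeta,sa)$. Since $\Psi_N$ stays bounded as $s\to0$, integration gives

$$
\Psi_N(\zeta,a)=2\int_0^1s^{2N-2}e^{-(2N-1)s^2\zeta}\,(P_N\Psi_{N-1})(s^2\zeta,sa)\,ds. \tag{5.6}
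$$

We now argue by induction, starting from $\Psi_0=1$. Let $\beta\in[0,1]^{N-1}$. From $\sin a\sin(\beta_ja)=\cos((1-\beta_j)a)-\cos a\cos(\beta_ja)$ we get

$$
P_N\prod_j\cos(\beta_ja)=\Big(2N-1-\sum_j\beta_j\Big)\cos a\prod_j\cos(\beta_ja)+\sum_j\beta_j\cos\big((1-\beta_j)a\big)\prod_{l\ne j}\cos(\beta_la).
$$

All coefficients are nonnegative. Each term is a product of $N$ cosines with frequencies in $[0,1]$, if we add the frequency $0$ where needed.

Insert (5.5) for $N-1$ into (5.6) and use this identity. The frequencies are multiplied by $s$ and so stay in $[0,1]$. The variable $y\in[0,(N-1)^2]$ is replaced by $s^2(y+2N-1)\in[0,N^2]$. The result has the form (5.5). ∎

*Proof of the upper bound in Theorem 5.1.* Let $d=2N$, $c=1$ and $a=\pi/2$. Then all cosines in (5.5) are nonnegative. Hence $\Psi_N(\cdot,\frac\pi2)$ is the Laplace transform of a finite positive measure on $[0,N^2]$. Letting $\zeta\to0$ in (5.3) shows that its mass is $(4/\pi)^N$. Let $\rho^{(d)}$ be the law of the radial random vector $X\in\mathbb R^d$ with

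$$
\mathbb E\,e^{-\zeta\|X\|^2}=(\pi/4)^N\,\Psi_N(\zeta,\tfrac\pi2).
$$

Then $\|X\|\le N$, and $\mathcal L_{(d-1)/2}$ is a positive multiple of

$$
H_N(\zeta):=e^{-N^2\zeta}F_N(\zeta,\tfrac\pi2)>0.
$$

The function $H_0=\zeta^{-1/2}e^{\pi^2/16\zeta}$ is CM. At $a=\pi/2$ we have $P_N=-\partial_a$, so (5.4) yields

$$
-H_1'=\frac\pi4\,\zeta^{-3/2}e^{\pi^2/16\zeta}e^{-\zeta},\qquad -H_N'=e^{-4(N-1)\zeta}H_{N-2}\quad(N\ge2).
$$

By induction, every $H_N$ is CM. By Proposition 4.4 ii), $\rho^{(d)}$ is admissible.

For general $(a,c)$, we dilate by $\frac{\pi c}{2a}$. For odd $d$, we take a marginal of $\rho^{(d+1)}$. Both steps are justified by Lemma 2.1. ∎

**Remark 5.5.** For $d=2$ and $a=c=1$, formula (5.6) gives the density $\frac{\cos\|x\|}{2\pi\|x\|}$ on the disc of radius $\pi/2$. For any even $d$, inserting $\cos\sqrt{\pi^2/4-w}=\frac w\pi+\frac{w^2}{\pi^3}+O(w^3)$ into (5.3) gives

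$$
\int\|x\|^2d\rho^{(d)}=\frac{c^2}{a^2}\Big(\frac{\pi^2-4}{16}\,d^2-\frac d2\Big). \tag{5.7}
$$

## 6 Gaussian Data and Second Moments

The most convenient blur in practice is Gaussian.

**Theorem 6.1.** *There is a number $\sigma_d$ such that $\mathcal N(0,\sigma^2I_d)$ is admissible if and only if $\sigma\ge\sigma_d$. It satisfies*

$$
\frac ca\big(\sqrt d-\sqrt3\big)\ \le\ \sigma_d\ \le\ \frac ca\sqrt{d-1}.
$$

*Proof.* By Lemma 2.1, the admissible values of $\sigma\ge0$ form a closed half-line if there are any, and we may take $a=c=1$. For $\sigma>0$ we have $\mathcal L_n=\zeta^ne^{1/4\zeta}(1+2\sigma^2\zeta)^{-d/2}$, so

$$
-(\log\mathcal L_n)'=\frac1{4\zeta^2}-\frac n\zeta+\frac{d\sigma^2}{1+2\sigma^2\zeta}=\int_0^\infty e^{-\zeta\tau}\Big(\frac\tau4-n+\frac d2e^{-\tau/2\sigma^2}\Big)d\tau. \tag{6.1}
$$

For the upper bound, take $n=\frac{d-1}2$ and $\sigma^2=d-1$. With $z=\tau/2\sigma^2$, the bracket equals
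$$\frac{d-1}2\,(z-1+e^{-z})+\frac12e^{-z}>0.$$
Hence $\mathcal L_n$ is CM, and Proposition 4.4 ii) applies.

For the lower bound, let $\sigma>0$ be admissible. By Proposition 4.4 i), expression (6.1) is nonnegative for $n=\frac{d-3}2$. With $z=1/2\zeta$, this reads $(z+3)(z+\sigma^2)\ge dz$. Choosing $z=\sqrt3\,\sigma$ gives $(\sigma+\sqrt3)^2\ge d$. ∎

The critical Gaussian has its mass near the radius $dc/a$. This order cannot be improved, even if unbounded supports are allowed.

**Proposition 6.2.** *Let $d\ge4$, $\ell:=\frac{(d-3)c}{2a}$, and let $\mu$ be admissible. Then for all $x_0\in\mathbb R^d$ and $\theta\in(0,1)$,*

$$
\int\|x-x_0\|^2d\mu\ge\ell^2,\qquad\mu\big(\{\|x-x_0\|\le\theta\ell\}\big)\le e^{-(1-\theta^2)(d-3)/4}.
$$

*Proof.* We may take $x_0=0$ and $a=c=1$, so that $\ell=\frac{d-3}2$. The function $\Lambda(\zeta):=-\log\int e^{-\zeta\|x\|^2}d\mu$ is concave with $\Lambda(0)=0$. By Proposition 4.4 i), $\mathcal L_\ell$ is nonincreasing, that is, $\Lambda'(\zeta)\ge\frac\ell\zeta-\frac1{4\zeta^2}$. At $\zeta_0=\frac1{2\ell}$, concavity gives $\Lambda(\zeta_0)\ge\zeta_0\Lambda'(\zeta_0)\ge\ell/2$. Thus
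$$\int e^{-\|x\|^2/2\ell}d\mu\le e^{-\ell/2}.$$
The claims follow from the inequalities of Jensen and Markov. ∎

By Proposition 6.2 and (5.7), the least root mean square radius of an admissible measure lies asymptotically between $0.5\,dc/a$ and $0.606\,dc/a$. In particular, Gaussians are optimal in order but not in the constant.

## 7 A Generative Flow from the Multi-Dimensional Equation

Fix a radial admissible $\rho\in\mathcal P_2(\mathbb R^d)$. Let $\rho_t:=k_t*\rho$, and let $v^\rho$ be its velocity field from Corollary 4.2. For a target $\nu\in\mathcal P_2(\mathbb R^d)$, let $\mu_t:=\rho_t*\nu$. This is the law of $X_0+Z_t$ for independent $X_0\sim\nu$ and $Z_t\sim\rho_t$.

**Theorem 7.1.** *The curve $\mu_t$ is a probability flow solving (1.1) with datum $\rho*\nu$, and the following holds.*

i) *It satisfies the continuity equation with*
$$
v_t(x)=\mathbb E\big[v_t^\rho(Z_t)\,\big|\,X_0+Z_t=x\big],\qquad\|v_t(x)\|\le c.
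$$
*In particular, $W_2(\mu_s,\mu_t)\le c|t-s|$.*

ii) *If $\rho=\rho^{(d)}$, then $\mu_t$ is supported within distance $\frac{\pi c}{2a}\lceil d/2\rceil+ct$ of the support of $\nu$.*

iii) *If $\rho=\mathcal N(0,\sigma^2I_d)$ with $\sigma>\sigma_d$, then $v$ is smooth. Its flow consists of diffeomorphisms, and the reverse flow transports $\mu_T$ exactly to $\rho*\nu$.*

iv) *If $\rho$ has a density in $L_2$, then $\big\|\mu_t-\mathcal N(0,\frac{c^2t}aI_d)\big\|_{\rm TV}\to0$ as $t\to\infty$.*

*Proof.* i) The flux of $\mu_t$ is $(v_t^\rho\rho_t)*\nu$, and its density with respect to $\mu_t$ is the stated conditional expectation. Since $\hat\mu_t=\hat k_t\hat\rho\hat\nu$ is of class $C^2$, we have $\mu_t\in\mathcal P_2$. The Lipschitz bound follows from the facts in Section 2.

ii) This holds because $k_t$ is supported in the ball of radius $ct$.

iii) The datum is smooth, so $u$ and $J$ are smooth. Moreover, $\mu_t$ is the convolution of a probability measure with $\mathcal N(0,(\sigma^2-\sigma_d^2)I_d)$, so $u>0$. Thus $v=J/u$ is smooth and bounded, and its flow exists globally and transports $\mu_0$ to $\mu_t$.

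iv) This is the classical diffusion phenomenon. Let $a=c=1$. Then $\hat k_t(\xi/\sqrt t)\to e^{-\|\xi\|^2/2}$ pointwise, and

$$
|\hat k_t(\xi)|\le2e^{-t\|\xi\|^2/2}\quad\text{for }\|\xi\|\le\tfrac12,\qquad|\hat k_t(\xi)|\le(1+t)e^{-t/8}\quad\text{for }\|\xi\|\ge\tfrac12.
$$

Since $\hat\mu_0\in L_2\cap L_\infty$, it follows that $\hat\mu_t(\cdot/\sqrt t)\to e^{-\|\cdot\|^2/2}$ in $L_2$. By Plancherel's theorem, the rescaled densities converge in $L_2$. By Scheffé's lemma, they converge in $L_1$. ∎

So the flow has the two properties that [15] requires of a generative model: it consists of probability measures, and it forgets its initial datum. By i), the velocity can be learned by conditional flow matching [14] with the regression target $v_t^\rho(x-x_0)$. Both $\rho_t$ and $v_t^\rho$ are radial and independent of the data, so they can be tabulated once in the variables $(t,\|x\|)$ from (2.1).

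**Remark 7.2.** The price of using (1.1) is that the sampler returns $\rho*\nu$ instead of $\nu$. For a Dirac target this cannot be avoided, by Theorem 5.1 and Proposition 6.2. To gauge the price, take the componentwise Kac model with parameters $(a_0,c_0)$. Its speed bound is $\sqrt d\,c_0$ by [5, Proposition 5.6], and its asymptotic variance rate is $c_0^2/a_0$. Equation (1.1) matches both for $(a,c)=(da_0,\sqrt d\,c_0)$. By Theorem 6.1, a Gaussian blur with

$$
\sigma=c_0/a_0
$$

then suffices in every dimension. This is one mean free path of the Kac walk. For the pair $(900,10)$ used in [5], it is about $0.011$.

## 8 Conclusions

The multi-dimensional telegrapher's equation admits probability flows in every dimension, but only from data spread over a length of order $dc/a$. The sharp constant is $\pi/4$ for the radius of the support and $1$ for the root mean square radius of a Gaussian. For radial data, positivity already enforces the speed limit.

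We have not determined $R_d$ and $\sigma_d$ exactly. Our bounds leave gaps of order $c/a$, uniformly in $d$, and the lower bounds are informative only for $d\ge4$. The sharp constant for the second moment of general data also remains open. We have run no numerical experiments, so a practical comparison with the componentwise model is left to future work.

## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows.* 2nd ed., Birkhäuser, 2008.

[2] C. Bai, A. S. Lavine. On hyperbolic heat conduction and the second law of thermodynamics. *J. Heat Transfer* 117, 1995.

[3] A. Balogh, K. Yagdjian. The maximum principle and sign changing solutions of the hyperbolic equation with the Higgs potential. arXiv:1712.02631.

[4] R. Duong, J. Auffenberg, G. Steidl. Finite speed Ornstein-Uhlenbeck-Kac processes and their applications in generative modeling. arXiv:2611.17625.

[5] R. Duong, J. Chemseddine, P. K. Friz, G. Steidl. Telegrapher's generative model via Kac flows. arXiv:2506.20641.

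[6] A. Eremenko, A. Fryntov. Remarks on the Obrechkoff inequality. arXiv:1409.4849.

[7] A. Galiautdinov. Comment on "Application of the three-dimensional telegraph equation to cosmic-ray transport". arXiv:2601.15125.

[8] R. Griego, R. Hersh. Theory of random evolutions with applications to partial differential equations. *Trans. Amer. Math. Soc.* 156, 1971.

[9] W. Han, C. Meng, C. D. Manning, S. Ermon. DistillKac: Few-step image generation via damped wave equations. *ICLR*, 2026.

[10] C. Henderson, P. E. Souganidis. The reactive-telegraph equation and a related kinetic model. arXiv:1706.00483.

[11] M. Ikeda, M. Sobajima, K. Taniguchi, Y. Wakasugi. Lifespan estimates for semilinear damped wave equation in a two-dimensional exterior domain. arXiv:2305.05124.

[12] M. Kac. A stochastic model related to the telegrapher's equation. *Rocky Mountain J. Math.* 4, 1974.

[13] C. Körner, H. W. Bergmann. The physical defects of the hyperbolic heat conduction equation. *Appl. Phys. A* 67, 1998.

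[14] Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. *ICLR*, 2023.

[15] Z. Liu, D. Luo, Y. Xu, T. Jaakkola, M. Tegmark. GenPhys: From physical processes to generative models. arXiv:2304.02637.

[16] H. Matsumoto, M. Yor. Exponential functionals of Brownian motion, I. *Probab. Surveys* 2, 2005.

[17] C. A. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. *Rocky Mountain J. Math.* 10, 1980.

[18] M. H. Protter, H. F. Weinberger. *Maximum Principles in Differential Equations.* Prentice-Hall, 1967.

[19] R. L. Schilling, R. Song, Z. Vondraček. *Bernstein Functions.* 2nd ed., De Gruyter, 2012.

[20] R. C. Tautz, I. Lerche. Application of the three-dimensional telegraph equation to cosmic-ray transport. *Res. Astron. Astrophys.* 16, 2016.

[21] A. Weinstein. On the wave equation and the equation of Euler–Poisson. *Proc. Sympos. Appl. Math.* 5, 1954.

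## A Appendix: Proof of Lemma 5.3

Put $w:=\cos\sqrt\lambda-\cos a$, $g_N:=w^N/N!$, $g_{-1}:=0$ and $E:=\frac14\zeta^{-3/2}e^{\lambda/4\zeta}$. Then

$$
F_N=\int_{-\infty}^{a^2}g_NE\,d\lambda,\qquad F_0=\zeta^{-1/2}e^{a^2/4\zeta}.
$$

The function $g_N$ and its derivatives are $O(e^{N\sqrt{|\lambda|}})$ as $\lambda\to-\infty$. So we may differentiate under the integral, and no boundary terms arise at $-\infty$.

Let $N\ge1$. Since $g_N$ vanishes at $\lambda=a^2$ and $\partial_ag_N=\sin a\;g_{N-1}$, the first identity in (5.4) follows.

For the second, let $D:=4\lambda\partial_\lambda^2+2\partial_\lambda$, which equals $\partial_\kappa^2$ in the variable $\kappa=\sqrt\lambda$. Using $\cos\kappa=w+\cos a$ and $\sin^2\kappa=\sin^2a-2w\cos a-w^2$, we get

$$
Dg_N=\sin^2\kappa\;g_{N-2}-\cos\kappa\;g_{N-1}=\sin^2a\;g_{N-2}-(2N-1)\cos a\;g_{N-1}-N^2g_N.
$$

By analyticity, this holds for all $\lambda$. The formal adjoint of $D$ is $D^*=4\lambda\partial_\lambda^2+6\partial_\lambda$, and

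$$
D^*E=\Big(\frac\lambda{4\zeta^2}+\frac3{2\zeta}\Big)E=-\partial_\zeta E.
$$

Integrating by parts twice gives

$$
\partial_\zeta F_N=-\int_{-\infty}^{a^2}(Dg_N)\,E\,d\lambda+4a^2\,\big(E\,\partial_\lambda g_N\big)\Big|_{\lambda=a^2}.
$$

For $N\ge2$, the boundary term vanishes. The term with $g_{N-2}$ contributes $-\sin^2a\;F_{N-2}=-\sin a\;\partial_aF_{N-1}$ by the first identity.

For $N=1$, that term is absent, and the boundary term equals $-2a\sin a\;E|_{\lambda=a^2}=-\sin a\;\partial_aF_0$.

In both cases,

$$
\partial_\zeta F_N=N^2F_N+(2N-1)\cos a\;F_{N-1}-\sin a\;\partial_aF_{N-1},
$$

which is the second identity in (5.4). ∎
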